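# The Cost of Conditional Probabilities in Probabilistic Deductive Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we ask how large a probabilistic logic program with negation, in the sense of Ng and Subrahmanian, must be in order to enforce a constraint such as a conditional probability. The program must return the tightest probability ranges, whatever facts over $n$ given atoms are added to it. It may use auxiliary atoms and arbitrary annotation functions. We show that for every closed constraint, the least possible product of the number of ground clauses and the maximum number of stable formula functions is either bounded or $\Theta(2^n)$. It is bounded exactly for finite unions of polytopes with rational normals. The product rule, independence and irrational conditional probabilities are therefore all exponentially expensive. For a fixed conditional probability with denominator $q\ge3$, programs with at most one stable formula function need $\Theta(\min\{2^n,\log q/\log\log q\})$ ground clauses. When $2^n\ge\log q$, the optimum is $(2+o(1))\log q/\log\log q$, and facts alone attain it.

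## 1 Introduction

Ng and Subrahmanian [9, 10, 11] have developed a theory of deductive databases in which conjunctions and disjunctions of atoms are annotated with probability ranges. In [9] they add non-monotonic negation, and interpret the resulting *gp-programs* by stable formula functions and stable classes. Among the uses of the language they list conditional probabilities and Bayesian updates. For instance, they render $\Pr(A\mid B)=p$ by the clause

$$(A\wedge B):[p*V,\;p*V]\leftarrow B:[V,V]. \tag{1}$$

However, clause (1) acts only when the probability of $B$ is known precisely, while the framework is designed for ranges. This raises the question of whether a better program can draw all the consequences of a conditional probability. Such a program has considerable means at its disposal. Its clauses may inspect the whole database, compute arbitrary functions, and use negation and auxiliary atoms. Moreover, the semantics solves a linear program over all possible worlds at every step.

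In this paper we determine what these means can achieve. We prove a dichotomy for all closed constraints on a fixed set of atoms. Finite unions of polytopes with rational normals are enforced by programs of constant size with boundedly many stable formula functions. Every other constraint requires exponentially many ground clauses or exponentially many stable formula functions. This includes the product rule, which underlies the treatment of Bayesian updates in [9]. For a fixed rational $p$ and boundedly many stable formula functions, we find the optimal size up to a constant factor, and asymptotically when there are enough atoms. All our results concern exact answers.

The lower bounds rest on one observation. Whatever a program with $m$ ground clauses computes, it passes only $2m$ numbers to the linear program, namely the endpoints of the ranges of its heads. We build databases with more than $2m$ queries whose answers vary independently. Some combination of the answers must then be produced by the linear program itself, which has only rational slopes of bounded denominator.

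Section 2 reviews gp-programs. Section 3 defines support for a constraint and gives three ways of obtaining it. Section 4 proves the dichotomy, and Section 5 treats fixed conditional probabilities. Section 6 discusses stable classes, default reasoning and related work. The last section lists open questions.

## 2 Background: Stable Semantics for Gp-programs

This section summarizes the notions we need from [9]. All sets of atoms are finite, and logarithms are to base 2.

**Definition 1** 1) A *world* over a set $Y$ of ground atoms is a subset of $Y$. We write $\Delta(Y)$ for the simplex of probability distributions on these worlds.

2) A *basic formula* is a conjunction or a disjunction of atoms. We ignore the order and repetition of atoms. A distribution is a *model* of $F:[c,d]$ if $c\le\Pr(F)\le d$.

3) A *formula function* maps each ground basic formula to a closed, possibly empty, subinterval of $[0,1]$. We write $h\le h'$ if $h(F)\supseteq h'(F)$ for all $F$. The greatest formula function, $\top$, is everywhere empty.

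4) For a set $\Phi$ of statements $F:[c,d]$, the formula function $cl(\Phi)$ maps each $G$ to the range of $\Pr(G)$ over the models of $\Phi$. It is $\top$ if there are no models. □

**Definition 2** 1) A *gp-program* is a finite set of clauses

$$F_0:\alpha_0\leftarrow F_1:\alpha_1\wedge\dots\wedge F_k:\alpha_k\wedge\neg(G_1:\beta_1)\wedge\dots\wedge\neg(G_l:\beta_l).$$

The $F_i$ and $G_j$ are basic formulas. The annotations are intervals whose endpoints are built from constants in $[0,1]$, *annotation variables* ranging over $[0,1]$, and *annotation functions* $[0,1]^j\to[0,1]$.

2) The *size* of a program is its number of clauses after the object variables, but not the annotation variables, have been instantiated.

3) A *fact* is a clause without variables and with an empty body. We identify it with its head. □

In [9] annotation functions are required to be computable. We allow arbitrary ones, which makes the lower bounds stronger. Our constructions use no annotation functions, except in Example 2 and Lemma 1.

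**Definition 3** 1) For a negation-free program $P$, let $T_P(h)=cl(\Phi)$. Here $\Phi$ consists of the heads of the ground instances of clauses of $P$ whose bodies satisfy $h(F_i)\subseteq\alpha_i$ for all $i$. The operator $T_P$ is monotonic.

2) For a gp-program $P$, form $ff(P,h)$ by keeping the ground instances with $h(G_j)\not\subseteq\beta_j$ for all $j$, and erasing their negated literals. Let $\mathcal{SF}_P(h)$ be the least fixpoint of $T_{ff(P,h)}$.

3) A formula function $h$ is *stable* if $\mathcal{SF}_P(h)=h$. A *stable class* is a finite set that $\mathcal{SF}_P$ maps onto itself. □

A negation-free program has exactly one stable formula function, its least fixpoint.

## 3 Support for Probabilistic Constraints

### 3.1 Exact Answers

**Definition 4** 1) A *constraint* is a non-empty closed set $K\subseteq\Delta(X_0)$. For $0<p<1$, let $K_p$ be the constraint $\Pr(A\wedge B)=p\Pr(B)$ on $X_0=\{A,B\}$.

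2) Let $X\supseteq X_0$ be a set of $n$ atoms. A *database* $Q$ is a finite set of facts over $X$ with rational annotations. Consider the models of $Q$ whose marginal on $X_0$ lies in $K$. The *exact answer* for a basic formula $F$ is the least closed interval that contains $\Pr(F)$ for all these models.

3) A gp-program $\Gamma$ *supports $K$ over $X$* if, for every database $Q$ and every basic formula $F$ over $X$, the exact answer equals the least closed interval that contains $h(F)$ for all stable formula functions $h$ of $\Gamma\cup Q$.

4) It has *width* $\sigma$ if $\Gamma\cup Q$ has at most $\sigma$ stable formula functions for every database $Q$. □

The program $\Gamma$ may depend on $X$, and may mention any atoms inside or outside $X$. It must only be chosen before $Q$.

**Example 1** Clause (1) does not support $K_p$. Take $p=1/2$ and $Q=\{B:[0.8,0.9]\}$. The clause never fires, so $A\wedge B$ receives the range $[0,0.9]$. The exact answer is $[0.4,0.45]$. □

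Negation repairs this defect, at the price of infinite width.

**Example 2** Add to (1) the two clauses

$$B:[V,1]\leftarrow\neg(B:[0,V]),\qquad B:[0,V]\leftarrow\neg(B:[V,1]).$$

Let $h\ne\top$ be stable for this program together with $Q$, and let $h(B)=[c,d]$. The first new clause fires for all $V<d$, and the second for all $V>c$. Together they force $d\le\Pr(B)\le c$, so $c=d$. It follows that the stable formula functions other than $\top$ are exactly the functions

$$cl\big(Q\cup\{B:[u,u],\ (A\wedge B):[pu,pu]\}\big),\qquad 0\le u\le1,$$

that differ from $\top$. Hence these three clauses support $K_p$ over every $X$. □

At the other extreme, width 1 can always be achieved with exponentially many clauses.

**Lemma 1** Every constraint is supported over $n$ atoms by a negation-free program of size less than $2^{n+1}$. □

**Proof.** For each basic formula $F$ over $X$, take the clause

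$$F:[f_F(\mathbf V),f'_F(\mathbf V)]\leftarrow\bigwedge_G G:[V_G,V'_G],$$

where $G$ ranges over all basic formulas over $X$. The head annotation is the exact answer for $F$ given the statements in the body, with $[1,0]$ representing the empty interval.

Let $h^*$ list the exact answers for $Q$. A fixpoint $h\neq\top$ entails $Q$, so the instances whose bodies list the values of $h$ show that $h\ge h^*$. If $h^*\ne\top$, then $h^*$ and $Q$ have the same models with marginal in $K$, and $h^*$ is itself a fixpoint. In either case $h^*$ is the least fixpoint. ∎

### 3.2 Uses of Facts

Some constraints can be enforced without either expense.

**Definition 5** A set $\Phi$ of facts, over $Y$ and some fresh atoms, *expresses* a condition on $\Delta(Y)$ if the distributions satisfying the condition are exactly the marginals of the models of $\Phi$. □

Sets of facts with disjoint fresh atoms jointly express the conjunction of their conditions, since the fresh atoms can be made conditionally independent given $Y$. For the same reason, a set of facts that expresses $K$ supports $K$ with width 1 over every $X$, once its fresh atoms are taken outside $X$.

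**Lemma 2** 1) The condition that a given propositional formula has probability 1 is expressed by finitely many facts.

2) Fix $k$. Let $y_1,\dots,y_k$ be atoms, let $\gamma$ be real, and let $a_1,\dots,a_k$ be integers of absolute value at most $W$, where $W\ge2$. Then $\sum a_i\Pr(y_i)\le\gamma$ is expressed by $O(\log W)$ facts. Their annotations are rational if $\gamma$ is. □

**Proof.** 1) The facts $(y\wedge\bar y):[0,0]$ and $(y\vee\bar y):[1,1]$ make a fresh atom $\bar y$ the complement of $y$. Each clause of a conjunctive normal form then becomes a disjunction of atoms annotated with $[1,1]$. In particular, any event can be named by a fresh atom.

2) We first express $\Pr(y)=\Pr(y')$. Take a fresh atom $e$ that is disjoint from both $y\wedge\neg y'$ and $y'\wedge\neg y$, and require

$$\Pr\big(e\vee(y\wedge\neg y')\big)=\tfrac12=\Pr\big(e\vee(y'\wedge\neg y)\big).$$

This forces the equality. Conversely, if both differences have probability $\theta$, then $e$ can be given mass $\frac12-\theta$ inside the remaining mass $1-2\theta$.

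To express $\Pr(y)=\Pr(y')+\Pr(y'')$, take two disjoint fresh atoms with the probabilities of $y'$ and $y''$, and give their disjunction the probability of $y$. Thus each equation $\xi=\xi'+\xi''$ or $\xi=\text{constant}$ between unknowns in $[0,1]$ costs $O(1)$ facts.

We may assume $|\gamma|\le kW$, since otherwise the inequality is trivial or contradictory. Move negative terms to the opposite side. Halve each $\Pr(y_i)$ the same $O(\log W)$ number of times, and scale $\gamma$ accordingly, so that neither side can exceed 1. Build both sides by doubling and adding, and compare them using a slack unknown. ∎

**Definition 6** A constraint is *rationally polyhedral* if it is a finite union of polytopes, each defined by inequalities with rational coefficients and real right-hand sides. □

**Lemma 3** For every rationally polyhedral constraint $K$ there are $m$ and $\sigma$ such that, over every $X$, some program of size $m$ and width $\sigma$ supports $K$. □

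**Proof.** Name each world over $X_0$ by an atom. By Lemma 2, the polytopes forming $K$ are expressed by sets of facts $\Phi_1,\dots,\Phi_k$. Take fresh atoms $s_j$ with the clauses

$$s_j:[1,1]\leftarrow\bigwedge_{l\ne j}\neg(s_l:[1,1]),$$

and give each fact of $\Phi_j$ the body $s_j:[1,1]$.

A stable $h\ne\top$ assigns $[1,1]$ to exactly one $s_j$. Indeed, if it did so for none, all the displayed clauses would fire, and if it did so for two, none would fire. So the stable formula functions other than $\top$ are those $cl(Q\cup\Phi_j\cup\{s_j:[1,1]\})$ that differ from $\top$. The program supports $K$ with width $k+1$. ∎

## 4 A Dichotomy for Constraints

The aim of this section is to show that, for all remaining constraints, Lemma 1 is optimal up to a constant factor (cf. Theorem 1). Throughout, $\Gamma$ has size $m$ and supports $K$ over $X$ with finite width $\sigma$.

**Definition 7** A *test* consists of a database $Q_0$ and basic formulas $H_1,\dots,H_L,G_1,\dots,G_N$ over $X$. For rational $t\in[0,1]^L$, let

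$$Q(t)=Q_0\cup\{H_l:[0,t_l]\mid 1\le l\le L\}.$$

Call $t$ *admissible* if $Q(t)$ has a model with marginal in $K$. In that case $a_i(t)$ denotes the upper end of the exact answer for $G_i$, and $a(t)=(a_1(t),\dots,a_N(t))$. □

**Lemma 4** Given a test, we can assign to each admissible $t$ a rational $N\times L$ matrix $\Lambda$, a rational $N\times2m\sigma$ matrix $M$ and a rational vector $c$, so that only finitely many triples $(\Lambda,M,c)$ occur and the following hold.

i) The vector $a(t)-\Lambda t-c$ lies in the column space of $M$.

ii) For each $i$ there is a model $\mu_i$ of $Q(t)$ in which $\Pr(G_i)=a_i(t)$ and $\Pr(G_j)\le a_j(t)$ for all $j$. Moreover, $\Lambda_{il}=0$ whenever $\Pr_{\mu_i}(H_l)<t_l$.

iii) Suppose all annotations in $Q_0$ are $[0,0]$ or $[1,1]$. If a row of $\Lambda$ has at most $e$ non-zero entries, then their denominators are at most $\nu^{\nu/2}$, where $\nu=m+1+e$. □

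**Proof.** Let $F_1,\dots,F_m$ be the head formulas of $\Gamma$. Let $\Omega$ be the set of worlds, over $X$ and the atoms of $\Gamma$, that are not excluded by facts of $Q_0$ annotated $[0,0]$ or $[1,1]$.

A stable formula function $h\neq\top$ of $\Gamma\cup Q(t)$ is a value of the operator $T_{ff(\Gamma\cup Q(t),h)}$. It therefore has the form

$$h=cl\big(Q(t)\cup\{F_j:[b_j,b'_j]\mid1\le j\le m\}\big).$$

The models of these statements form a polytope $\Pi_h\subseteq\mathbb R^\Omega$. It is defined by non-negativity, total mass 1, the remaining facts of $Q_0$, and the bounds on the $F_j$ and $H_l$. We write each equation as two inequalities. The normal of every inequality is then a 0/1 vector up to sign, and it depends on neither $t$ nor $h$. List the numbers $b_j,b'_j$ for all stable $h\ne\top$ in one vector $b\in\mathbb R^{2m\sigma}$, padded with zeros.

Fix $i$. Since $\Gamma$ supports $K$ and $\sigma$ is finite, $a_i(t)$ is the maximum of $\Pr(G_i)$ over some $\Pi_h$. Let $\mu_i$ attain it. Support also gives $\Pr_{\mu_i}(G_j)\le a_j(t)$ for all $j$.

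By linear programming duality, the indicator vector of $G_i$ is a non-negative combination of the outer normals of inequalities that are tight at $\mu_i$. By Carathéodory's theorem, we may take these normals linearly independent and the coefficients positive [13]. Evaluating at $\mu_i$ shows that $a_i(t)$ is the same combination of the right-hand sides. Collect the coefficients of $t$, the coefficients of $b$, and the constant term. These form row $i$ of an identity

$$a(t)=\Lambda t+Mb+c.$$

By linear independence, the coefficients are rational and are determined by the set of inequalities used. So row $i$ is determined by this set and by the position of $h$ in the list, which leaves finitely many possibilities. This proves i) and ii).

For iii), delete each coordinate whose non-negativity inequality is used. At most $m+1+e$ other normals are used, and they remain linearly independent on the remaining coordinates. By Cramer's rule, the denominators of their coefficients divide the determinant of a non-singular 0/1 matrix of order at most $\nu$. Hadamard's inequality bounds this determinant by $\nu^{\nu/2}$. ∎

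We next attach to $K$ a function that a test can evaluate. Let $d=2^{|X_0|}$, index the coordinates of $\mathbb R^d$ by the worlds $w$ over $X_0$, and put

$$g(t)=\max_{x\in K}\ \min_w\,(t_w-x_w).$$

The function $g$ is continuous, and $g(t+s\mathbf 1)=g(t)+s$, where $\mathbf 1$ is the all-ones vector. A point $t\in\Delta(X_0)$ lies in $K$ exactly when $g(t)=0$.

**Definition 8** A point of $\mathbb R^d$ is *rough* if it has no neighbourhood over which the graph of $g$ is covered by finitely many hyperplanes with rational normals. □

If $t$ is rough, then so is $t+s\mathbf 1$ for every real $s$.

**Lemma 5** If $K$ is not rationally polyhedral, then $\Delta(X_0)$ contains a rough point. □

**Proof.** Suppose it contains none. Vertical hyperplanes can be dropped from each local cover, since they lie over a nowhere dense set and $g$ is continuous. By compactness, there are affine functions $\ell_1,\dots,\ell_k$ with rational gradients such that $g(t)\in\{\ell_1(t),\dots,\ell_k(t)\}$ throughout $\Delta(X_0)$.

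The signs of the functions $\ell_j$ and $\ell_j-\ell_{j'}$ partition $\Delta(X_0)$ into finitely many convex cells. On a cell, any two of the $\ell_j$ agree everywhere or nowhere. By continuity, $g$ equals a single $\ell_j$ there, and so it vanishes everywhere or nowhere on the cell. Thus the closed set $K$ is a union of closures of cells, and these are polytopes with rational normals. ∎

**Theorem 1** Let $K\subseteq\Delta(X_0)$ be a constraint. Let $\kappa(n)$ be the least product of size and width among gp-programs that support $K$ over $n$ atoms.

1) If $K$ is rationally polyhedral, then $\kappa(n)$ is bounded.

2) Otherwise $2^{\,n-n_0-1}\le\kappa(n)<2^{\,n+1}$ for all $n\ge n_0$, where $n_0$ depends only on $|X_0|$. □

**Proof.** By Lemmas 1 and 3, only the lower bound remains.

*The test.* Take an atom $z$, and atoms $e_w,\bar e_w,f_w$ for each world $w$ over $X_0$. Write $x$ for the marginal on $X_0$. By Lemma 2, a fixed set of rational facts expresses the following for all $w$:

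- $\bar e_w$ is the complement of $e_w$;
- $f_w$ is the disjoint union of $e_w$ and $z$;
- $\Pr(e_w)=x_w/5$.

Let $n_0$ be the number of atoms used so far, including $X_0$ and the fresh ones. Take them all from $X$, and call the other atoms of $X$ $r_1,\dots,r_k$, where $k=n-n_0$. Let $Q_0$ consist of the facts above and all facts $(\bar e_w\vee r_j):[1,1]$.

Suppose that $N=2m\sigma+1\le2^k$. Choose distinct sets $S_1,\dots,S_N\subseteq\{r_1,\dots,r_k\}$ in order of non-increasing size, and let $R_i$ be the conjunction of $S_i$. The queries are $G_i=z\wedge R_i$. The parameters are rational vectors $t^1,\dots,t^N\in\mathbb R^d$, which enter through the facts

$$(f_w\wedge R_i):[0,\ t^i_w/5].$$

Let $t^*\in\Delta(X_0)$ be rough. We restrict $t^i$ to the open cube $U_i$ of radius $1/(4N)$ around the rough point $t^*+(2+\frac{i}{2N})\mathbf 1$. Then all coordinates lie between 1 and 4, and $t^1<\dots<t^N$ coordinatewise.

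*The exact answers.* We claim that these parameters are admissible, and that $a_i=g(t^i)/5$. In every model of $Q_0$ we have

$$\Pr(f_w\wedge R_i)=x_w/5+\Pr(G_i),$$

which gives $a_i\le g(t^i)/5$.

For the converse, let $x\in K$ attain $g(t^i)$. Give $X_0$ the marginal $x$, and independently distribute the atoms $z,e_w,f_w,r_j$ as follows:

- mass $x_w/5$ on $\{e_w,f_w,r_1,\dots,r_k\}$, for each $w$;
- mass $g(t^i)/5$, which lies in $[0,4/5]$, on the world consisting of $z$, all the $f_w$, and $S_i$;
- the remaining mass on the empty world.

This extends to a model of $Q_0$. If $S_j\subseteq S_i$, then $j\ge i$ and $5\Pr(f_w\wedge R_j)=x_w+g(t^i)\le t^i_w\le t^j_w$. Otherwise $5\Pr(f_w\wedge R_j)=x_w\le t^j_w$. The claim follows.

*The contradiction.* Each matrix $M$ of Lemma 4 has more rows than columns, so some non-zero rational row vector $\lambda$ satisfies $\lambda M=0$. By part i), every choice of parameters therefore satisfies one of finitely many equations

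$$\sum_{i=1}^N\big(\lambda_i\,g(t^i)-\rho_i\cdot t^i\big)=\gamma,$$

each with rational coefficients and $\lambda\ne0$. Call the largest $i$ with $(\lambda_i,\rho_i)\neq0$ the *index* of the equation.

We choose $t^1,\dots,t^N$ in turn. Once $t^1,\dots,t^{i-1}$ are fixed, each equation of index $i$ says that $(t^i,g(t^i))$ lies on a certain hyperplane with a rational normal. Since the centre of $U_i$ is rough, some $t^i\in U_i$ violates all these equations. The set of such points is open, so we can take $t^i$ rational. The resulting parameters violate every equation, a contradiction. Hence $2m\sigma\ge2^k$. ∎

In [9], a conditional probability is also stored as data, as the annotation of an expression $(A|B)$. If we regard this expression as an atom $C$, the intended relationship is the *product rule* $\Pr(A\wedge B)=\Pr(C)\Pr(B)$.

**Corollary 1** We have $\kappa(n)=\Theta(2^n)$ for the product rule, for the independence of $A$ and $B$, and for $K_p$ with $p$ irrational. □

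**Proof.** By Fourier–Motzkin elimination, rational linear maps preserve finite unions of polytopes with rational normals. The first two constraints map onto the surface $\{(x,y,xy)\mid 0\le x,y\le1\}$. Its convex subsets have dimension at most one, so finitely many of them cannot cover it. The third maps onto a segment of irrational slope, whose only non-empty subpolytopes with rational normals are points. ∎

Object variables offer no way around this bound. Let the database have a unary predicate over a growing set of $n$ constants. A fixed program has size polynomial in $n$. If it supports the product rule for every $n$, its width must be exponential or infinite.

## 5 Fixed Conditional Probabilities

For rational $p$, the constraint $K_p$ falls on the bounded side of Theorem 1. In this section we determine how the bound depends on $p$. The lower bound comes from showing that $p$ is an eigenvalue of a matrix $\Lambda$ of Lemma 4.

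**Theorem 2** Let $0<p<1$ and $n\ge3$. Suppose a gp-program of size $m$ and finite width $\sigma$ supports $K_p$ over $n$ atoms.

1) If $2m\sigma<2^{n-3}$, then $p$ is rational, with denominator at most $\nu^{\nu/2}$ for $\nu=m+2m\sigma+2$.

2) If $2m\sigma<\binom{n-3}{\lfloor(n-3)/2\rfloor}$, then the same holds with $\nu=m+2$. □

**Proof.** *The test.* Write $X=\{A,B,D,r_1,\dots,r_{n-3}\}$ and $N=2m\sigma+1$. Choose distinct sets $S_1,\dots,S_N$ of atoms $r_j$, in order of non-increasing size. In case 2), choose them all of the same size. Let $R_i$ be the conjunction of $S_i$, and put

$$H_i=B\wedge R_i,\qquad G_i=A\wedge B\wedge R_i.$$

Let $Q_0$ contain $(B\wedge D):[0,0]$ and all facts $(A\vee D\vee r_j):[1,1]$. In case 2), add $(G_i\wedge G_j):[0,0]$ for $i\ne j$. We use rational parameters with

$$\frac1{1+p}<t_1<\dots<t_N<1.$$

In every model of $Q_0$, the event $B\wedge\neg A$ implies all the $r_j$. Writing $\theta$ for its probability, we get

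$$\Pr(H_j)=\theta+\Pr(G_j). \tag{2}$$

*The exact answers.* We claim that $t$ is admissible and $a(t)=pt$. Under $K_p$ we have $(1-p)\Pr(A\wedge B)=p\theta$. Since $\Pr(G_i)$ is at most both $\Pr(A\wedge B)$ and $t_i-\theta$,

$$\Pr(G_i)\le(1-p)\Pr(A\wedge B)+p(t_i-\theta)=pt_i.$$

For equality, put mass $pt_i$ on $\{A,B\}\cup S_i$, mass $(1-p)t_i$ on $\{B,r_1,\dots,r_{n-3}\}$, and the rest on $\{D\}$. This distribution satisfies $K_p$ and $Q_0$. If $S_j\subseteq S_i$, then $\Pr(H_j)=t_i\le t_j$. Otherwise $\Pr(H_j)=(1-p)t_i<1/(1+p)<t_j$.

*The matrices.* Take $\Lambda$ and $\mu_i$ from Lemma 4. In $\mu_i$ we have $\theta\le(1-p)t_i$ by (2). So for $j>i$,

$$\Pr\nolimits_{\mu_i}(H_j)\le(1-p)t_i+pt_j<t_j.$$

Hence every $\Lambda$ that occurs for our parameters is triangular. In case 2), the events $H_j$ and $G_i$ are disjoint in $\mu_i$ for all $j\ne i$. Then $\Pr_{\mu_i}(H_j)\le1-pt_i<1/(1+p)<t_j$, and $\Lambda$ is diagonal.

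By Lemma 4 i), our parameter vectors are covered by the finitely many affine subspaces

$$\{t\mid (pI-\Lambda)t-c\text{ lies in the column space of }M\}$$

that belong to their triples. The parameter vectors are dense in a non-empty open set, so one of these subspaces is all of $\mathbb R^N$. For that triple, $pI-\Lambda$ has rank at most $2m\sigma<N$. Being triangular, $\Lambda$ has $p$ on its diagonal. Now apply Lemma 4 iii), with $e=N$ in case 1) and $e=1$ in case 2). ∎

Lemma 2 expresses $K_{a/q}$ with $O(\log q)$ facts. To match Theorem 2, we must save a factor of order $\log\log q$ and obtain the right constant. The idea is that applying a Hadamard matrix of order $s$, and then its transpose, multiplies $s$ unknowns by $s$ at the cost of only $2s$ equations.

**Theorem 3** For all integers $0<a<q$, the constraint $K_{a/q}$ is expressed by at most $(2+o(1))\log q/\log\log q$ facts with rational annotations, as $q\to\infty$. □

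**Proof.** If $s-1$ is a prime congruent to 3 modulo 4, then there is an $s\times s$ matrix $E$ with entries $\pm1$ and $E^{\mathsf T}E=sI$ [12]. Take the least such $s\ge8$ with $(s/4)^s>q$. The ratio of consecutive primes of this kind tends to 1, so $s=(1+o(1))\log q/\log\log q$.

Put $\beta=s/4$, and expand $a=\sum_{i=1}^s a_i\beta^{i-1}$ and $q=\sum_{i=1}^s q_i\beta^{i-1}$ in base $\beta$. Write $u=\Pr(B)$ and $v=\Pr(A\wedge B)$, and name $A\wedge B$ by an atom.

*A linear system.* The real unknowns are $x_1,\dots,x_s$, $y_1,\dots,y_s$, $\xi,\xi',\eta,\eta'$, and $u_l,v_l$ for $0\le l\le\log\beta$. The *short* equations are

$$u_l=2^lu,\qquad v_l=-2^lv,\qquad \xi'=2\xi,\qquad\eta'=2\eta,\qquad x_s=0.$$

Let $\mathrm{bits}(k)$ be the set of positions of the ones in the binary expansion of $k$, and let $x_0$ stand for 0. The $2s+2$ *long* equations are

$$\xi'+\sum_ix_i=0,\qquad\eta'+\sum_jy_j=0,$$

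$$y_j+\xi+\sum_{i:E_{ji}=1}x_i=0\qquad(1\le j\le s), \tag{3}$$

$$x_{i-1}+\eta+\sum_{j:E_{ji}=1}y_j+\sum_{l\in\mathrm{bits}(a_i)}u_l+\sum_{l\in\mathrm{bits}(q_i)}v_l=0\qquad(1\le i\le s). \tag{4}$$

Since $\xi=-\frac12\sum x_i$, equation (3) says that $y=-\frac12Ex$. Likewise,

$$\eta+\sum_{j:E_{ji}=1}y_j=\tfrac12(E^{\mathsf T}y)_i=-\beta x_i.$$

So (4) says that $\beta x_i=x_{i-1}+a_iu-q_iv$. Thus the equations other than $x_s=0$ have a unique solution, and in it $\beta^sx_s=au-qv$. The whole system is solvable exactly when $v=(a/q)u$. Induction gives $|x_i|\le1$, so every unknown has absolute value at most $s^2$.

*Translation into facts.* Let $N=2s+O(\log s)$ be the number of unknowns, and let $\delta=1/(4N)$. Represent each unknown $\omega$ by a fresh atom $z_\omega$, according to

$$\Pr(z_\omega)=\delta\,(1+\omega/s^2).$$

We make these atoms pairwise disjoint with $O(\log s)$ facts. Number them in binary. For each bit position, take fresh atoms $b_0,b_1$, and let $Z_\epsilon$ be the disjunction of the atoms $z_\omega$ whose bit is $\epsilon$. Use the facts

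$$(b_0\wedge b_1):[0,0],\qquad b_\epsilon:[\tfrac12,\tfrac12],\qquad(b_\epsilon\vee Z_\epsilon):[\tfrac12,\tfrac12]\qquad(\epsilon=0,1).$$

They force $Z_\epsilon$ to imply $b_\epsilon$, so atoms with different numbers are disjoint. Conversely, they can be satisfied whenever the $z_\omega$ are disjoint and have total mass at most $\frac12$.

Each long equation has the form $\sum_{\omega\in J}\omega=0$. It becomes the single fact

$$\Big(\bigvee_{\omega\in J}z_\omega\Big):\big[\,|J|\delta,\ |J|\delta\,\big].$$

Each of the $O(\log s)$ short equations becomes an equation in at most two probabilities, with integer coefficients of size $O(s^3)$. By Lemma 2 it costs $O(\log s)$ facts. The total is $2s+O(\log^2s)$.

A model of these facts yields a solution of the system, so it satisfies $K_{a/q}$. Conversely, take a distribution in $K_{a/q}$. The solution of the system prescribes probabilities $\Pr(z_\omega)\in[0,2\delta]$, with sum at most $\frac12$. Choose disjoint events with these probabilities, independently of $A$ and $B$. The resulting distribution extends to a model of all the facts. ∎

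**Corollary 2** Fix $\sigma\ge1$. Let $n\ge3$, and let $p\in(0,1)$ have denominator $q\ge3$ in lowest terms. The least size $m$ of a gp-program of width $\sigma$ that supports $K_p$ over $n$ atoms satisfies

$$m=\Theta\Big(\min\Big\{2^n,\ \frac{\log q}{\log\log q}\Big\}\Big),$$

with constants depending only on $\sigma$. If $2^n\ge\log q$, then $m=(2+o(1))\log q/\log\log q$ as $q\to\infty$. □

**Proof.** The upper bounds are Lemma 1 and Theorem 3. The empty program does not support $K_p$, so $m\ge1$, and the first lower bound follows from Theorem 2(1).

If $2^n\ge\log q$, then the binomial coefficient in Theorem 2(2) is $\Omega(\log q/\sqrt{\log\log q})$. By the upper bound on $m$, it exceeds $2m\sigma$ for large $q$. Hence $(m+2)\log(m+2)\ge2\log q$, which gives the second lower bound. ∎

## 6 Discussion

Our lower bounds use only one property of stable formula functions, namely that they are values of $\mathcal{SF}_P$. They therefore also apply to the stable class semantics of [9], if Definition 4 is read with the members of the selected classes in place of the stable formula functions.

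For the Hoare-minimal semantics, this removes the assumption on width. There, a class $\mathcal C'$ precedes $\mathcal C$ if each member of $\mathcal C$ lies above some member of $\mathcal C'$. An inclusion-minimal non-empty stable class is selected if no other such class precedes it. Since $\mathcal{SF}_P$ is anti-monotonic [9], its square has a least fixpoint $h_0$. The meet $h$ of any non-empty stable class satisfies $\mathcal{SF}_P^2(h)\le h$, so $h_0\le h$. Thus $\{h_0,\mathcal{SF}_P(h_0)\}$ precedes every stable class, and every program has width 2. Under this semantics, *every* gp-program that supports the product rule has size $\Omega(2^n)$, and Corollary 2 holds for all gp-programs.

On the positive side, [9] observes that its default encoding cannot conclude that birds are typically not penguins. With auxiliary atoms, a numerical form of this conclusion is available inside the language.

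**Example 3** For a single individual, use Lemma 2 to express by facts that $penguin$ implies $bird$, and that

$$\Pr(fly\wedge bird)\ge0.95\Pr(bird),\qquad\Pr(fly\wedge penguin)\le0.05\Pr(penguin).$$

Every model satisfies $0.95\Pr(penguin)\le\Pr(bird\wedge\neg fly)\le0.05\Pr(bird)$. With the database $bird:[1,1]$, the stable formula function assigns $[0,1/19]$ to $penguin$. These are hard constraints, and adding $penguin:[1,1]$ makes them inconsistent. So they complement the defaults of [9] and do not replace them. □

The closest negative result we know is due to Lukasiewicz [7]. He shows that systems of local inference rules for conditional probabilities over conjunctive events are globally incomplete. Heckerman and Horvitz [6] identify limits of modular belief updating in rule-based systems. Those results concern local propagation, whereas ours allow clauses that read the entire database, arbitrary auxiliary atoms, negation, and a global linear program. We know of no earlier lower bound on program size in this setting. Other frameworks make conditional or linear constraints primitive [3, 8], and Corollary 2 gives the cost of translating one conditional constraint into annotated clauses.

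Several of our tools are well established. The use of duality for probability bounds goes back to Hailperin [4], and bounds on the size of basic solutions are used in [3]. Auxiliary atoms play the role of the extra variables in extended formulations [14], although here the right-hand sides may depend arbitrarily on the database. Lemma 2 is in the spirit of the representation of rational polytopes by marginal constraints due to De Loera and Onn [2], who also reduce coefficients by binary expansion. Håstad [5] and Alon and Vu [1] showed that systems with small coefficients can force ratios nearly as large as Hadamard's bound. Theorem 3 realizes each *prescribed* ratio at that rate, using only basic formulas.

## 7 Conclusions

We have classified all closed constraints by the cost of supporting them exactly in gp-programs. The least product of size and width is bounded for rationally polyhedral constraints, and is $\Theta(2^n)$ for all others. A fixed rational conditional probability costs $(2+o(1))\log q/\log\log q$ clauses when the width is bounded and $2^n\ge\log q$. With infinite width, negation brings this down to three clauses.

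Two questions remain open. The first is whether the trade-off in Theorem 1 is attained at its other end, by programs of constant size and width $O(2^n)$. The second is how the bounds change if the answers need only be correct to within a given error.
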